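# Long Steps for Varying Models: Tight Worst-Case Linear Rates for Ada-LISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Ada-LISTA is an unfolded soft-thresholding network that serves many dictionaries with one set of parameters. Its guarantee for $s$-sparse signals concerns effective Gram matrices with diagonal entries within $\epsilon_d$ of one and off-diagonal entries of magnitude at most $\mu$. It requires $2(\epsilon_d+s\mu)<1$. We determine how far this guarantee can be improved.

Uniform linear convergence is possible exactly when $\Delta=1-\epsilon_d-(2s-1)\mu$ is positive. For $\Delta\le 1/2$, the best rate gains a constant factor in accuracy every $\Theta(\sqrt{1-\epsilon_d}/\Delta)$ layers, whereas unit steps need $\Theta(1/\Delta)$. An explicit periodic sequence of step sizes attains this rate, without momentum and without false positives. The matching lower bound covers all nonzero step sizes and all thresholds fixed in advance, for geometric error bounds that hold at every layer and for dictionaries of every size. If $\epsilon_d>0$, the signal dimension is at least $16(s+1)$ and false positives are excluded, it also covers arbitrary learned weight matrices.

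## 1. Introduction

In sparse coding one observes $y=Dx^*+e$, where $D\in\mathbb R^{n\times m}$ is a dictionary, $x^*$ has at most $s$ nonzero entries, and $e$ is noise. LISTA (Gregor & LeCun, 2010) estimates $x^*$ by unfolding iterative soft thresholding and learning its parameters for one dictionary. Ada-LISTA (Aberdam, Golts & Elad, 2020) takes the dictionary as a second input, so that one network can serve a whole family.

Theorem 2 of Aberdam et al. describes such a family. For a weight matrix $W$, let $G=D^TW^TD$, and suppose that

$$
|G_{ii}-1|\le\epsilon_d,\qquad |G_{ij}|\le\mu\quad(i\ne j).\tag{1}
$$

Their argument gives linear convergence, with all iterates supported inside the true support, when $2(\epsilon_d+s\mu)<1$.

The parameter $\epsilon_d$ is what distinguishes this result from those for a fixed model. A solver built for one dictionary can normalize the diagonal in advance. Shared weights generally cannot, since masks and gains change the energies of the atoms from one input to the next.

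Ada-LISTA does have a learned step size in every layer, which its analysis sets to one. For linear systems, Chebyshev step sizes reduce the dependence on the condition number to its square root. Here there is an obstacle. A long step magnifies the interference between atoms, and a large intermediate error can activate arbitrarily many wrong atoms. We show that full square-root acceleration is nevertheless possible, and that nothing more is.

**Main Contributions.** Put $g=1-\epsilon_d$ and $\Delta=g-(2s-1)\mu$.

- We construct a cycle of $O(N)$ step sizes whose sum is at least $N^2$. At every intermediate time, it leaves the initial error unamplified and accumulates coordinatewise perturbations by only $O(N^2)$ (Lemma 1).
- With this cycle, Ada-LISTA converges at an accelerated rate whenever $\Delta>0$, even for nonsymmetric $G$ (Theorem 1). This region is exact, and the noise floor has the optimal order (Proposition 1).
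- We prove a matching lower bound on the rate, for every cap on the step sizes (Theorem 2). For networks without false positives, it extends to arbitrary learned matrices (Theorem 3).

For $0<\Delta\le1/2$, the number of layers per constant factor in the worst-case linear rate is as follows.

| Parameters | Layers |
|---|---|
| Shared, with steps of magnitude at most one | $\Theta(1/\Delta)$ |
| Shared, with arbitrary steps | $\Theta(\sqrt g/\Delta)$ |
| Weights rescaled for each dictionary | $O(g/\Delta)$ |

Aberdam et al. ask whether sharing parameters compromises performance. On the family (1) it does, by at least a factor of order $g^{-1/2}$.

## 2. Proposed Method

Let $\mathcal S_\theta(v)=\operatorname{sign}(v)\max(|v|-\theta,0)$, applied coordinatewise.

**Definition 1 (Ada-LISTA with step sizes).** A *schedule* is a sequence of real steps $\gamma_k\ne0$ and thresholds $\theta_k\ge0$, fixed before the input is seen. The network starts at $x_0=0$ and computes

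$$
x_k=\mathcal S_{\theta_k}\big(x_{k-1}+\gamma_kD^TW^T(y-Dx_{k-1})\big).\tag{2}
$$

Unit steps give the single-matrix scheme analyzed by Aberdam et al. For positive semidefinite $W$, (2) is an instance of their two-matrix architecture.

We call $G$ *admissible* if it satisfies (1). Throughout, $0\le\epsilon_d<1$, $\mu\ge0$ and $s\ge1$. We write

$$
g_0=g-(s-1)\mu,\qquad \eta=\Delta/g_0 .
$$

When $\Delta>0$,

$$
(s-1)\mu<g/2,\qquad g/2<g_0\le g,\qquad s\mu=(1-\eta)g_0.\tag{3}
$$

### 2.1 The step sizes

Define polynomials by $u_0(t)=t$ and $u_{j+1}=4u_j(1-u_j)$. For $\alpha\ge1$, let $\alpha^\pm=2\alpha\pm2\sqrt{\alpha^2-\alpha}$. The sum and the product of these two numbers both equal $4\alpha$, so

$$
1-\alpha u_{j+1}=(1-\alpha^-u_j)(1-\alpha^+u_j),\qquad 1<\alpha^-\le2\le\alpha^+\le4\alpha.\tag{4}
$$

This is the classical factorization behind the ordering of Chebyshev steps (Lebedev & Finogenov, 1971). We add damping blocks to it. They occupy a geometrically smaller fraction of the steps at each deeper level of the recursion.

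**Definition 2 (Blocks and the cycle).** Fix $N=2^J$, and set $w_j=2+\lfloor(J-j)/2\rfloor$ for $0\le j\le J$. For $\alpha\in[1,2]$, the *block* $\mathcal B_j(\alpha)$ of order $j$ is the following list of positive numbers. Put $\beta_j=\alpha$. For $i=j-1,\dots,0$:

1. Set $\alpha_i=\beta_{i+1}^-$ and $\beta_i=\beta_{i+1}^+$.
2. Append the *main child* $\mathcal B_i(\alpha_i)$.
3. If $i\le j-w_j$, append two *damping children*, both equal to $\mathcal B_i(1)$.

Finally, append the single number $\beta_0$. In particular, $\mathcal B_0(\alpha)=(\alpha)$.

The *cycle* $\mathcal C_N$ is the concatenation $\mathcal B_J(1)\,\mathcal B_{J-1}(1)\cdots\mathcal B_0(1)$.

For example, $\mathcal C_4\approx(1.17,\ 6.83,\ 1.17,\ 1,\ 1,\ 6.83,\ 2,\ 2,\ 1)$.

### 2.2 The thresholds

The ratio $\theta_k/\gamma_k$ is held constant during each cycle and lowered between cycles.

**Algorithm 1.** The inputs are $\epsilon_d,\mu,s$ with $\Delta>0$, a step cap $\Gamma\in[1,\infty]$, a signal bound $\theta_{\max}>0$, and a noise bound $\sigma\ge0$.

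1. Let $N\ge1$ be the largest power of two with $N^2\le\min(\Gamma,1/g)$. Write $\mathcal C_N=(b_1,\dots,b_\ell)$.
2. Set $h=1/12000$ and $q=hN^2g/6$.
3. For $j\ge0$ and $1\le l\le\ell$, set

$$
\tau_j=\max\Big\{\theta_{\max}\big(1-\tfrac{q\eta}8\big)^j,\ \frac{4\sigma}{\eta}\Big\},\qquad
\gamma_{j\ell+l}=hb_l,\qquad \theta_{j\ell+l}=hb_l\tau_j .
$$

The constants are chosen to keep the proofs short and are not tuned for practical use.

## 3. Theoretical Study

For a list $\mathcal A=(b_1,\dots,b_k)$, define

$$
P_{\mathcal A}(t)=\prod_{l=1}^k|1-b_lt|,\qquad
E_{\mathcal A}(t)=\sum_{l=1}^kb_l\prod_{l'=l+1}^k|1-b_{l'}t|.
$$

In the scalar recursion $d_l=(1-b_lt)d_{l-1}+b_l\xi_l$, the quantity $P$ measures the effect of the initial error. The quantity $E$ is the largest effect of perturbations with $|\xi_l|\le1$. Our first result, proved in Appendix A, controls both at all times.

**Lemma 1 (A stable cycle).** The cycle $\mathcal C_N$ has the following properties.

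- **(a)** It has at most $110N$ entries. Each lies in $(0,N^2]$, and their sum is at least $N^2$.
- **(b)** Every prefix $\mathcal A$ satisfies $P_{\mathcal A}(t)\le1$ and $E_{\mathcal A}(t)\le6000N^2$ for $0<t\le1$.
- **(c)** The whole cycle satisfies $P_{\mathcal C_N}(t)\le1/(4N^2t)$ for $0<t\le1$.

The order $N^2$ in (b) cannot be reduced, because $E_{\mathcal C_N}(0)$ is the sum of the steps. The acceleration available under a step cap $\Gamma$ turns out to be

$$
R=\min\{\sqrt\Gamma,\ g^{-1/2}\}.
$$

**Theorem 1 (Accelerated convergence).** There is an absolute constant $c>0$ with the following property. Let $\Delta>0$, and use the schedule of Algorithm 1, whose steps lie in $(0,\Gamma]$. Suppose that $G=D^TW^TD$ is admissible and that $y=Dx^*+e$ satisfies

$$
\|x^*\|_0\le s,\qquad \|D^TW^Ty\|_\infty\le\theta_{\max},\qquad \|D^TW^Te\|_\infty\le\sigma .
$$

Then, for every $k$, the support of $x_k$ is contained in that of $x^*$, and

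$$
\|x_k-x^*\|_\infty\le\max\Big\{\frac{5\theta_{\max}}g\,e^{-cR\Delta k},\ \frac{8\sigma}\Delta\Big\}.
$$

The proof is in Appendix B. Inpainting gives an example. Suppose that $D$ has unit-norm atoms with $\sum_l|D_{li}D_{lj}|\le\mu$ for $i\neq j$. If a mask $M$ retains at least a fraction $g$ of each atom's energy, then $D^TMD$ is admissible. One schedule therefore serves all such masks, provided that $(2s-1)\mu<g$.

We next show that no schedule is substantially faster. The following theorem allows negative steps, nonmonotone thresholds and false positives. Its proof is in Appendix C.

**Theorem 2 (Lower bound).** Let $0<\Delta<1$ and $\Gamma\in[1,\infty]$. Consider (2) with $W=I$ and a schedule satisfying $|\gamma_k|\le\Gamma$. Suppose there are $C<\infty$ and $\rho\in(0,1)$ such that

$$
\|x_k-x^*\|_\infty\le C\rho^k\quad\text{for all }k\ge0,\tag{5}
$$

for every dictionary, of any size, with admissible Gram matrix, and every $y=Dx^*$ with $\|x^*\|_0\le s$ and $\|x^*\|_\infty\le1$. Then

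$$
\log\frac1\rho\le340\,R\,\log\frac1{1-\Delta}.\tag{6}
$$

The two theorems determine the optimal rate throughout the parameter region.

**Corollary 1 (The optimal rate).** Let $0<\Delta<1$. Let $\rho_*$ be the infimum of the rates in (5) over all schedules with $|\gamma_k|\le\Gamma$. Up to absolute constant factors,

$$
\log\frac1{\rho_*}\ \asymp\ \min\Big\{\sqrt\Gamma,\ \frac1{\sqrt{1-\epsilon_d}}\Big\}\cdot\log\frac1{\epsilon_d+(2s-1)\mu}.
$$

In particular, the best rate requires steps of order $1/(1-\epsilon_d)$, and longer steps bring at most a constant gain.

One might hope that training the matrices would avoid this bound. Consider

$$
x_k=\mathcal S_{\theta_k}\big(x_{k-1}+\gamma_k(D^TV_2y-D^TV_1Dx_{k-1})\big),\qquad x_0=0,\tag{7}
$$

with arbitrary $V_1,V_2\in\mathbb R^{n\times n}$. This includes both the single-matrix and the two-matrix versions of Ada-LISTA.

**Theorem 3 (Learned matrices).** Let $\epsilon_d>0$, $\Delta>0$ and $n\ge16(s+1)$. Fix $V_1,V_2$, a schedule, and constants $C<\infty$ and $\rho\in(0,1)$. Suppose that the iterates (7) satisfy (5) and are supported inside $\operatorname{supp}x^*$, for every $D\in\mathbb R^{n\times(s+1)}$ with admissible $D^TD$ and every signal as in Theorem 2. Then (6) holds with $R=g^{-1/2}$.

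The proof is in Appendix D. Finally, no solver can improve the region of Theorem 1 or the order of its noise floor.

**Proposition 1 (Region and noise floor).** Take $W=I$. If $\Delta\le0$, some dictionary with admissible Gram matrix maps two different $s$-sparse vectors to the same signal. If $\Delta>0$, every estimator has $\ell_\infty$ error at least $\sigma/\Delta$ on some admissible $s$-sparse instance with $\|D^Te\|_\infty\le\sigma$.

Corollary 1 and Proposition 1 are proved in Appendix E.

## 4. Related Work

**Unfolded solvers.** Linear convergence under coherence conditions was proved by Chen et al. (2018), Liu et al. (2019) and Zarka et al. (2020), with the diagonal normalized to one. Aberdam et al. (2020) allow diagonal deviations, as does the analysis of varying sensing matrices by Massoli et al. (2024). These arguments contract the error one layer at a time, and so do not benefit from long steps.

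Chen et al. (2021) obtain a better eventual rate using momentum and support selection, and superlinear convergence using instance-dependent parameters. They assume a unit diagonal and a lower bound on the nonzero coefficients. We assume neither.

Liu et al. (2019) rule out superlinear convergence for fixed-parameter networks without false positives. Their bound does not give the matching dependence on coherence or on the diagonal. We borrow their idea of counting threshold patterns. The new part of our lower bound shows that the costs of ill-conditioning and of avoiding wrong atoms multiply.

**Step sizes.** Ablin et al. (2019) learn step sizes for ISTA, and Takabe and Wadayama (2020) relate learned steps to Chebyshev steps. The closest predecessors of Lemma 1 are Lebedev and Finogenov (1971) and Agarwal et al. (2021). Without its damping children, Definition 2 is a reversed form of their ordering. Agarwal et al. bound intermediate noise amplification by a polynomial in the condition number. Theorem 1 needs a step-weighted bound that is linear in it, without even a logarithmic loss, together with nonexpanding prefixes. The damping children provide this.

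For general strongly convex problems with condition number $\kappa$, silver step sizes need about $\kappa^{0.786}$ iterations per constant factor in accuracy (Altschuler & Parrilo, 2025). This extends to proximal gradient descent (Bok & Altschuler, 2025). Our nearly diagonal setting permits the exponent $1/2$. It is not contained in theirs, since $G$ may be singular or nonsymmetric and its norm may grow with $m$.

Following a path of Lasso solutions while preserving sparsity is the homotopy idea, used for example by Xiao and Zhang (2013). Proposition 1 adapts the standard example for the sharpness of $(2s-1)\mu<1$ (Cai et al., 2010).

## 5. Conclusions

On the family (1), step sizes improve the worst-case rate exponent of Ada-LISTA by a factor of order $(1-\epsilon_d)^{-1/2}$, and by no more. An explicit schedule attains this gain throughout the region where uniform recovery is possible.

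The lower bounds concern geometric guarantees at all layers, which is the form of the original theorem. They do not cover networks required to be accurate only at their last layer. Nor do they cover momentum, other shrinkage functions or input-dependent parameters.

## References

- Aberdam, A., Golts, A., and Elad, M. Ada-LISTA: Learned solvers adaptive to varying models. arXiv:2001.08456, 2020.
- Ablin, P., Moreau, T., Massias, M., and Gramfort, A. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.
- Agarwal, N., Goel, S., and Zhang, C. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- Altschuler, J. M. and Parrilo, P. A. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- Bok, J. and Altschuler, J. M. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.
- Cai, T. T., Wang, L., and Xu, G. Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inf. Theory*, 2010.
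- Chen, X., Liu, J., Wang, Z., and Yin, W. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- Chen, X., Liu, J., Wang, Z., and Yin, W. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.
- Gregor, K. and LeCun, Y. Learning fast approximations of sparse coding. *ICML*, 2010.
- Lebedev, V. I. and Finogenov, S. A. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
- Liu, J., Chen, X., Wang, Z., and Yin, W. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- Massoli, F. V., Louizos, C., and Behboodi, A. Variational learning ISTA. arXiv:2407.06646, 2024.
- Takabe, S. and Wadayama, T. Theoretical interpretation of learned step size in deep-unfolded gradient descent. arXiv preprint, 2020.
- Xiao, L. and Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
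- Zarka, J., Thiry, L., Angles, T., and Mallat, S. Deep network classification by scattering and homotopy dictionary learning. *ICLR*, 2020.

## Appendix A. Proof of Lemma 1

Fix $t\in(0,1]$. The recursion for $u_j$ gives

$$
0\le u_j\le\min(1,4^jt),\qquad \prod_{l<j}(1-u_l)=\frac{u_j}{4^jt}.\tag{8}
$$

Within $\mathcal B_j(\alpha)$, repeated use of (4) gives

$$
\beta_i\le\alpha4^{j-i},\qquad 1-\beta_iu_i=(1-\beta_0t)\prod_{l<i}(1-\alpha_lu_l).\tag{9}
$$

For concatenated lists,

$$
P_{\mathcal{AB}}=P_{\mathcal A}P_{\mathcal B},\qquad E_{\mathcal{AB}}=E_{\mathcal A}P_{\mathcal B}+E_{\mathcal B}.\tag{10}
$$

**Products.** We claim that

$$
P_{\mathcal B_j(\alpha)}(t)\le|1-\alpha u_j|\le1.\tag{11}
$$

By induction, the main child of order $i$ contributes at most $|1-\alpha_iu_i|$, and each damping child contributes at most one. Equation (9) with $i=j$ gives the first inequality. The second holds because $\alpha\le2$. Together, (8) and (11) prove part (c).

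**Sizes of the entries.** By (9) and induction, every entry of $\mathcal B_j(\alpha)$ is at most $\alpha4^j$. Since $4\beta_{i+1}=\alpha_i+\beta_i$, we have $\beta_0+\sum_{i<j}\alpha_i4^i=\alpha4^j$. Hence, by induction, the entries sum to at least $\alpha4^j$.

They also sum to at most $4\cdot4^j$. Indeed, $w_j\ge2$, so induction bounds their sum by

$$
2\cdot4^j+4\sum_{i<j}4^i+8\sum_{i\le j-2}4^i\le\Big(2+\frac43+\frac23\Big)4^j.
$$

**Length.** Let $L_j=\prod_{i=0}^j(1+4\cdot2^{-w_i})$. A block of order $j$ has at most $L_j2^j$ entries. This is clear for $j=0$, and the inductive step is

$$
1+L_{j-1}(2^j-1)+2L_{j-1}2^{j-w_j+1}\le L_j2^j.
$$

Since $\sum_i4\cdot2^{-w_i}\le4$, we have $L_j\le e^4$. The cycle therefore has at most $2e^4N\le110N$ entries. This completes part (a).

**Perturbations in a complete block.** Set

$$
a_j=4^{-j}\sup_{\alpha\in[1,2]}E_{\mathcal B_j(\alpha)}(t).
$$

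We claim that

$$
a_j\le13\cdot7^{w_j}.\tag{12}
$$

Let $j_0\ge0$ be the largest integer with $4^{j_0}t\le1$. If $j\le j_0$, every entry $b$ of the block satisfies $|1-bt|\le1$. Then $E$ is at most the sum of the entries, so $a_j\le4$.

Now let $j>j_0$, and consider any child of order $i$. It is followed by all main children of smaller order and by the final entry. By (9) and (11), their combined product is at most

$$
|1-\beta_iu_i|\le\max(1,\beta_iu_i)\le2\cdot4^{j-i}\min(1,4^it).
$$

The last inequality uses $4^jt>1$.

The child is also followed by two damping children of each order below $i'=\min(i,\,j-w_j+1)$. By (8) and (11), their product is at most $\min\{1,(4^{i'}t)^{-2}\}$. If $i'\le0$ there are no such children, and this bound equals one. All remaining children contribute factors of at most one.

There are at most three children of each order, so (10) yields

$$
a_j\le2+6\sum_{i<j}a_i\min(1,4^it)\min\{1,(4^{i'}t)^{-2}\}.
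$$

The terms with $i\le j_0$ contribute at most $6\cdot4\cdot\frac43=32$. For the others, write

$$
d=j-j_0-1,\qquad v=i-j_0-1,\qquad p=\max(0,\,d-w_j+1).
$$

Using $4^{j_0+1}t>1$, we obtain

$$
a_j\le34+6\sum_{v=0}^{d-1}a_{j_0+1+v}\,16^{-\min(v,p)}.\tag{13}
$$

We apply (13) twice. Dropping the last factor and using induction gives $a_{j_0+1+v}\le34\cdot7^v$. Substituting this back, and using $16^{-\min(v,p)}\le16^{-v}+16^{-p}$, gives

$$
a_j\le34+204\sum_{v\ge0}(7/16)^v+34\cdot7^d16^{-p}
\le397+34\cdot7^{w_j-1}\le13\cdot7^{w_j}.
$$

Here we used $d-p\le w_j-1$ and $w_j\ge2$. This proves (12).

**Prefixes.** Every proper prefix of a block of order $j$ is a concatenation of complete blocks of smaller orders, with each order appearing at most three times. To see this, write the prefix as some complete children followed by a possibly empty proper prefix of the next child, and use induction.

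Every prefix $\mathcal A$ of the cycle is therefore a concatenation of complete blocks, with at most three of each order. Now (11) gives $P_{\mathcal A}\le1$, while (10) and (12) give

$$
E_{\mathcal A}\le39\sum_{j=0}^J7^{w_j}4^j
\le39\cdot49\,N^2\sum_{i\ge0}(\sqrt7/4)^i\le6000N^2.
$$

This proves part (b). ∎

## Appendix B. Proof of Theorem 1

All norms in this appendix are $\ell_\infty$ norms. Let $S=\operatorname{supp}x^*$ and $\xi=D^TW^Te$. Put

$$
r(x)=D^TW^T(y-Dx)=G(x^*-x)+\xi .
$$

We first analyze the *restricted iteration*, in which coordinates outside $S$ are held at zero. We then show that it coincides with (2).

**Fixed points.** Fix $\tau>0$. The map $x\mapsto\mathcal S_{\tau/2}(x+r(x)/2)$, restricted to $S$, is a contraction with factor $1-g_0/2$. Its fixed point $x^\tau$ is characterized by

$$
r(x^\tau)_i\in\tau\,\partial|x^\tau_i|\qquad(i\in S).
$$

It is consequently a fixed point of the restricted layer for every step $\gamma>0$ with threshold $\gamma\tau$. Moreover,

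$$
\|x^\tau-x^*\|\le\frac{\tau+\sigma}{g_0},\qquad
\|x^\tau-x^{\tau'}\|\le\frac{|\tau-\tau'|}{g_0}.\tag{14}
$$

The first bound follows from diagonal dominance, which gives $\|G_{SS}v\|\ge g_0\|v\|$. The second holds because the contractions for $\tau$ and $\tau'$ differ uniformly by at most $|\tau-\tau'|/2$.

**One cycle.** Consider a cycle with parameter $\tau$. Let $d_l$ be the restricted iterate after $l$ of its layers, minus $x^\tau$. We claim that

$$
\max_{l\le\ell}\|d_l\|\le\tfrac43\|d_0\|,\qquad \|d_\ell\|\le(1-q)\|d_0\|.\tag{15}
$$

Fix $i\in S$ and set $t=hG_{ii}\in[hg,1]$. Soft thresholding is nonexpansive in each coordinate. By (3),

$$
|d_l(i)|\le|1-b_lt|\,|d_{l-1}(i)|+\frac{hg}2\,b_l\|d_{l-1}\|.
$$

Unrolling along the prefix $\mathcal A=(b_1,\dots,b_l)$ gives

$$
|d_l(i)|\le P_{\mathcal A}(t)\|d_0\|+\frac{hg}2E_{\mathcal A}(t)\max_{l'<l}\|d_{l'}\|.\tag{16}
$$

Lemma 1(b) and $gN^2\le1$ imply $\frac{hg}2E_{\mathcal A}(t)\le\frac14$. The first part of (15) follows by induction.

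For the second part, let $P$ and $E$ refer to the whole cycle at $t$. There are two cases.

- If $t\ge N^{-2}$, then $P\le1/4$ by Lemma 1(c). Equation (16) gives $|d_\ell(i)|\le\frac7{12}\|d_0\|\le(1-q)\|d_0\|$.
- If $t<N^{-2}$, all factors $1-b_lt$ lie in $[0,1]$. The sum defining $E$ telescopes to $(1-P)/t$. Also $P\le e^{-N^2t}\le e^{-N^2hg}\le1-N^2hg/2$. Since $t\ge hg$, equation (16) gives

$$
|d_\ell(i)|\le\big(P+\tfrac23(1-P)\big)\|d_0\|\le(1-q)\|d_0\|.
$$

This proves (15).

**Induction hypothesis.** At the start of cycle $j$, the restricted iterate is within $\eta\tau_j/(4g_0)$ of $x^{\tau_j}$.

**Base case.** Since $\|r(0)\|\le\theta_{\max}\le\tau_0$, we have $x^{\tau_0}=0=x_0$.

**Inductive step.** The thresholds satisfy $(1-q\eta/8)\tau_j\le\tau_{j+1}\le\tau_j$. By (14) and (15), the distance to $x^{\tau_{j+1}}$ at the end of cycle $j$ is at most

$$
(1-q)\frac{\eta\tau_j}{4g_0}+\frac{q\eta\tau_j}{8g_0}
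=\Big(1-\frac q2\Big)\frac{\eta\tau_j}{4g_0}\le\frac{\eta\tau_{j+1}}{4g_0}.
$$

This completes the induction.

**Support.** By (14) and (15), every restricted iterate $x$ in cycle $j$, including its starting point, satisfies

$$
\|x-x^*\|\le\frac{\tau_j+\sigma+\eta\tau_j/3}{g_0}.\tag{17}
$$

For $i\notin S$, equation (3) and $\sigma\le\eta\tau_j/4$ now give

$$
|r(x)_i|\le s\mu\|x-x^*\|+\sigma\le(1-\eta)\tau_j+2\sigma+\frac{\eta\tau_j}3\le\tau_j .
$$

The unrestricted layer therefore leaves coordinate $i$ at zero. By induction on the layer, the two iterations coincide.

**Rate.** The right side of (17) is at most $2\tau_j/g_0$. If $\tau_j=4\sigma/\eta$, this equals $8\sigma/\Delta$. Otherwise we use $g_0>g/2$ and the fact that layer $k$ belongs to a cycle $j\ge k/\ell-1$. The error is then at most

$$
\frac{5\theta_{\max}}g\exp\Big(-\frac{q\eta k}{8\ell}\Big).
$$

Finally, $\ell\le110N$, $N\ge R/2$ and $g\eta\ge\Delta$. Hence $q\eta/(8\ell)\ge cR\Delta$ with $c=h/10560$. ∎

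## Appendix C. Proof of Theorem 2

We use two kinds of signals. Large coefficients limit how often the network can take long steps. Coefficients that have just become active force it to take them.

### C.1 The hard dictionaries

Let $t\in\mathcal I=[g_0,\,g_0+2\epsilon_d]$ and $M\ge1$. Define

$$
G_{t,M}=\begin{pmatrix}(t+s\mu)I_s-\mu\mathbf1\mathbf1^T&\mu\mathbf1\mathbf1^T\\ \mu\mathbf1\mathbf1^T&(1-\mu)I_M+\mu\mathbf1\mathbf1^T\end{pmatrix}.
$$

This matrix is admissible. Its quadratic form at $(u,v)$ is

$$
(t+s\mu)\|u\|_2^2-2\mu(\mathbf1^Tu)^2+\mu(\mathbf1^Tu+\mathbf1^Tv)^2+(1-\mu)\|v\|_2^2,
$$

which is at least $\Delta\|u\|_2^2+(1-\mu)\|v\|_2^2$. It is therefore the Gram matrix of $D=G_{t,M}^{1/2}$.

Take $x^*=(a\mathbf1_s,0)$ with $0\le a\le1$. By symmetry, the iterates have the form $(z_k\mathbf1_s,\ \omega_k\mathbf1_M)$.

We claim that $\omega_k=0$ for all $k$. Otherwise, let $k$ be the first index with $\omega_k\ne0$. Then $\mu>0$, and the values $z_l,\omega_l$ for $l\le k$ do not depend on $M$. As $M\to\infty$,

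$$
\omega_{k+1}=-\gamma_{k+1}\mu M\omega_k+O(1).
$$

This contradicts (5).

Put $\tau_k=\theta_k/|\gamma_k|$. We have shown that, for all $a\in[0,1]$ and $t\in\mathcal I$, the scalar recursion

$$
z_0=0,\qquad z_k=\mathcal S_{\theta_k}\big(z_{k-1}+\gamma_kt(a-z_{k-1})\big)\tag{18}
$$

satisfies

$$
|a-z_k|\le C\rho^k,\qquad s\mu\,|a-z_{k-1}|\le\tau_k.\tag{19}
$$

The rest of the proof uses only (18) and (19). All $O(1)$ terms below are independent of $k$.

### C.2 Large coefficients

We claim that the polynomial $Q_k(t)=\prod_{l\le k}(1-|\gamma_l|t)$ satisfies

$$
\max_{t\in\mathcal I}|Q_k(t)|\le C'\rho^k\tag{20}
$$

for a constant $C'$ independent of $k$.

Choose $k_*$ with $C\rho^{k_*}<1/2$. For $a\in[1/2,1]$ and $k>k_*$, we have $z_k>0$, so

$$
a-z_k=(1-\gamma_kt)(a-z_{k-1})+\theta_k .
$$

Fix $t$. Each layer splits an interval on which its input is affine in $a$ into at most three pieces. There is therefore a subinterval of $[1/2,1]$, of length at least $3^{-k_*}/2$, on which each of the first $k_*$ layers uses a single branch of the soft threshold.

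Let $r\le k_*$ be the last layer that uses the zero branch, with $r=0$ if there is none. On this subinterval, for $k\ge k_*$, the error $a-z_k$ is affine in $a$ with slope $\prod_{r<l\le k}(1-\gamma_lt)$. By (19), this slope has magnitude at most $4\cdot3^{k_*}C\rho^k$.

Since $t\le2$, the omitted factors have product at most $\prod_{l\le k_*}(1+2|\gamma_l|)$ in magnitude. Finally, $\big|1-|\gamma|t\big|\le|1-\gamma t|$ for $t\ge0$. This proves (20).

We will combine (20) with Chebyshev's extremal inequality. Suppose that a polynomial of degree $k$ is bounded by $B$ on an interval of half-length $b>0$. Then its magnitude at a real point at distance $d$ from the interval is at most

$$
B\,T_k(1+d/b)\le B\min\Big\{\big(2(1+d/b)\big)^k,\ e^{k\sqrt{2d/b}}\Big\},\tag{21}
$$

where $T_k$ is the Chebyshev polynomial.

Define

$$
H_k=\sum_{l\le k}\log(1+|\gamma_l|g_0),\qquad R_0=\min\{\sqrt\Gamma,\ g_0^{-1/2}\}\le\sqrt2R.
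$$

We show that, if $\epsilon_d>1/4$,

$$
\log\frac1\rho\le16g_0R_0,\qquad H_k\le16g_0R_0k+O(1).\tag{22}
$$

For $v\ge g_0$, equations (20) and (21) give $Q_k(-v)\le C'\rho^ke^{4k\sqrt v}$.

- If $\Gamma g_0\ge1/2$, take $v=g_0$. Then $1\le e^{H_k}\le C'\rho^ke^{4k\sqrt{g_0}}$. Both claims follow, since $4\sqrt{g_0}\le16g_0R_0$.
- If $\Gamma g_0<1/2$, then $R_0=\sqrt\Gamma$. Take $v=1/\Gamma$. Using $\log(1+u)\ge u/2$ on $[0,1]$, we obtain $\sum_{l\le k}|\gamma_l|\le8k\sqrt\Gamma+O(1)$. Both claims now follow from

$$
H_k\le g_0\sum_{l\le k}|\gamma_l|,\qquad
C'\rho^k\ge Q_k(g_0)\ge\exp\Big(-2g_0\sum_{l\le k}|\gamma_l|\Big).
$$

### C.3 Newly active coefficients

In this subsection, take $t=g_0$. Define

$$
m_0=1,\qquad m_k=\min\{m_{k-1},\ \tau_k/g_0\}.
$$

If $a\le m_k$, then $z_1=\dots=z_k=0$. Apply the two inequalities in (19) with $a=m_k$ and $a=m_{k-1}$, respectively. Since $s\mu=(1-\eta)g_0$, they give

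$$
m_k\le C\rho^k,\qquad m_k\ge(1-\eta)m_{k-1}.\tag{23}
$$

In particular,

$$
\rho\ge1-\eta=s\mu/g_0.\tag{24}
$$

Now suppose that $\eta<1/2$. Starting at any layer $j$, set $a=m_j>0$. Let $k>j$ be the first layer with $m_k<(1-\eta)^2a$, which exists by (23). Call $(j,k]$ a *window*. We claim that

$$
m_k\ge(1-\eta)^3m_j,\qquad H_k-H_j\ge\log(3/2).\tag{25}
$$

The first inequality follows from (23) and the minimality of $k$.

For the second, follow the signal of amplitude $a$, for which $z_j=0$. At the end of the window, $\tau_k=g_0m_k<(1-\eta)^2g_0a$. By (19), $|a-z_{k-1}|<(1-\eta)a$. Hence $z_{k-1}>\eta a$.

For $j<l<k$, on the other hand, $\tau_l\ge g_0m_l\ge(1-2\eta)g_0a$. Equation (18) then gives

$$
|z_l|\le(1+|\gamma_l|g_0)|z_{l-1}|+2\eta a\,|\gamma_l|g_0 .
$$

Equivalently, $|z_l|+2\eta a$ grows by at most the factor $1+|\gamma_l|g_0$ at layer $l$. This quantity equals $2\eta a$ at layer $j$ and exceeds $3\eta a$ at layer $k-1$. This proves (25).

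Partition all layers into consecutive windows. If exactly $p$ windows are complete by layer $k$, then

$$
m_k\ge(1-\eta)^{3p+2},\qquad H_k\ge p\log(3/2).
$$

Using $m_k\le C\rho^k$ and $-\log(1-\eta)\le2\eta$, we conclude that

$$
k\log\frac1\rho\le\frac{6\eta}{\log(3/2)}H_k+O(1).\tag{26}
$$

### C.4 Combining the bounds

Recall that $\eta g_0=\Delta\le\log\frac1{1-\Delta}$ and $R\ge1$.

**Case 1: $\epsilon_d>1/4$.** If $\eta\ge1/2$, then (22) gives $\log(1/\rho)\le32\Delta R_0$. If $\eta<1/2$, substitute (22) into (26), divide by $k$, and let $k\to\infty$. This gives

$$
\log\frac1\rho\le\frac{96}{\log(3/2)}\,\Delta R_0 .
$$

In both situations, $\log(1/\rho)\le340\Delta R$.

**Case 2: $\epsilon_d\le1/4$ and $\Delta\le1/2$.** Here $(2s-1)\mu\ge1/4$, so $s\mu\ge1/8$. By (24),

$$
\log\frac1\rho\le\frac\eta{1-\eta}=\frac\Delta{s\mu}\le8\Delta .
$$

**Case 3: $\Delta>1/2$.** Equation (24) gives $\rho\ge s\mu$. If $\epsilon_d>0$, apply (20) and (21) at the point $0$. Since $Q_k(0)=1$ and $g_0+\epsilon_d\le1$, we get $1\le C'(2\rho/\epsilon_d)^k$. Thus $\rho\ge\epsilon_d/2$, which also holds if $\epsilon_d=0$. It follows that $1-\Delta\le\epsilon_d+2s\mu\le4\rho$, and hence

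$$
\log\frac1\rho\le\log4+\log\frac1{1-\Delta}\le3\log\frac1{1-\Delta}.
$$

These cases cover all parameters and prove (6). ∎

## Appendix D. Proof of Theorem 3

**A subspace on which both matrices are scalar.** Every real operator $V$ on a Euclidean space of dimension $4d$ compresses to a multiple of the identity on some subspace of dimension $d$.

To see this, let $v$ be a median of the eigenvalues of its symmetric part. Pair the eigenvectors for the $2d$ largest eigenvalues with those for the $2d$ smallest. Each resulting plane contains a unit vector on which the quadratic form equals $v$. On the span of these $2d$ vectors, the symmetric part compresses to $vI$.

On that span, bring the compression of the skew-symmetric part into its orthogonal normal form, which consists of $2\times2$ blocks. Keep one basis vector from each block. The skew-symmetric part compresses to zero on the span of the retained vectors.

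Since $n\ge16(s+1)$, we can apply this first to $V_1$ and then to $V_2$. We obtain $U\in\mathbb R^{n\times(s+1)}$ with

$$
U^TU=I,\qquad U^TV_1U=v_1I,\qquad U^TV_2U=v_2I.
$$

Take $D=UG_{t,1}^{1/2}$ and $x^*=(a\mathbf1_s,0)$. By the support assumption and symmetry, $x_k=(z_k\mathbf1_s,0)$, where

$$
z_k=\mathcal S_{\theta_k}\big(z_{k-1}+\gamma_kt(v_2a-v_1z_{k-1})\big).
$$

**The two scalars agree.** Fix $t\in\mathcal I$. Choose $k_*$, a subinterval of amplitudes, and the last zero layer $r\le k_*$ as in Appendix C.2. The slope of $z_k$ on this subinterval is $p_k^{(r)}(t)$, where

$$
p_r^{(r)}=0,\qquad p_k^{(r)}=p_{k-1}^{(r)}+\gamma_kt\big(v_2-v_1p_{k-1}^{(r)}\big)\quad(k>r).\tag{27}
$$

By (5), $p_k^{(r)}(t)=1+O(\rho^k)$.

Suppose that $v_1\ne v_2$. Then (27) forces $\gamma_k=O(\rho^k)$, so the steps are absolutely summable. For each $r$, the polynomials defined by (27) then converge uniformly on compact subsets of $\mathbb C$. Their limit $p^{(r)}$ is entire and vanishes at zero.

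Because $\epsilon_d>0$, the interval $\mathcal I$ is infinite. Some $r\le k_*$ therefore satisfies $p^{(r)}(t)=1$ at infinitely many points of this compact interval. The identity theorem gives $p^{(r)}\equiv1$, a contradiction.

Thus $v_1=v_2$. The common value is nonzero, since otherwise all iterates vanish. We have obtained (18) with steps $v_1\gamma_k$. The first inequality in (19) is (5), and the second expresses that the last coordinate stays zero. Appendices C.2–C.4, with $\Gamma=\infty$, finish the proof. ∎

## Appendix E. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Theorem 2 gives the upper bound on $\log(1/\rho_*)$.

For $\Delta\le1/2$, apply Theorem 1 with $\sigma=0$ and $\theta_{\max}=3\ge\|Gx^*\|_\infty$. Since $\log\frac1{1-\Delta}\le2\Delta$, this gives the reverse bound.

For $\Delta>1/2$, we have $R\le\sqrt2$, so it suffices to attain $\rho=1-\Delta$. We use the argument of Chen et al. (2018). Take $\gamma_k=1$ and $\theta_k=s\mu(1-\Delta)^{k-1}$.

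Suppose that $x_{k-1}$ is supported inside $S=\operatorname{supp}x^*$ and that $\|x_{k-1}-x^*\|_1\le s(1-\Delta)^{k-1}$. This holds for $k=1$. Every input to the soft threshold outside $S$ then has magnitude at most $\theta_k$, so $x_k$ is supported inside $S$. Summing the errors over $S$ gives

$$
\|x_k-x^*\|_1\le\big(\epsilon_d+(s-1)\mu\big)\|x_{k-1}-x^*\|_1+s\theta_k\le s(1-\Delta)^k .
$$

This completes the induction. ∎

The same calculation gives the last row of the table in Section 1. Replacing $D^TW^T$ by $\operatorname{diag}(G)^{-1}D^TW^T$ makes the effective diagonal equal to one and bounds the off-diagonal entries by $\mu/g$. Unit steps then attain the rate $1-\Delta/g$.

**Proposition 1.** Let $\mu'=\min\{\mu,\ g/(2s-1)\}$. On $2s$ coordinates, take

$$
G=(g+\mu')I-\mu'\mathbf1\mathbf1^T,\qquad D=G^{1/2}.
$$

The matrix $G$ is admissible and positive semidefinite, and $G\mathbf1=\max(\Delta,0)\mathbf1$. The $s$-sparse vectors $x=(a\mathbf1_s,0)$ and $x'=(0,-a\mathbf1_s)$ differ by $a\mathbf1$. If $\Delta\le0$, then $Dx=Dx'$ for every $a$.

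If $\Delta>0$, set $a=2\sigma/\Delta$ and $y=D(x+x')/2$. This signal arises from either vector with $\|D^Te\|_\infty=\sigma$. Every estimate is at $\ell_\infty$ distance at least $a/2=\sigma/\Delta$ from one of the two. ∎
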